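\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,bm,enumitem}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\D}{\bm{\Delta}}
\newcommand{\bb}{\bm{\beta}}

\title{Averaged Robust Regression by Scaling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Bertsimas and Ma showed that least squares, averaged over an ellipsoidal, box, diamond or budget set of data perturbations, is ridge regression with an explicit regularization strength. We give a short, self-contained proof. All four strengths follow from the fact that shrinking a $d$-dimensional body by a factor $s$ multiplies its volume by $s^d$. No volume formula is needed, and the only integral evaluated is $\int_0^1 s^m\,\mathrm{d}s$. The proof confirms the stated box and diamond strengths. It corrects the ellipsoidal and budget strengths, which are false as printed, and it covers the budget set for all values of its two parameters.
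\end{abstract}

\section{Introduction}
The data of a regression problem are rarely known exactly. Robust optimization describes the possible errors by an uncertainty set and fits the model against the worst of them. \citet{BM} proposed to average the squared loss over the set instead. Their main result (Theorem 6 of their paper) states that, for four standard sets, the averaged problem is ridge regression with a regularization strength $\lambda$ given in closed form.

\medskip\noindent
The ridge form of the objective comes from expanding a square, so the work lies in finding $\lambda$. Bertsimas and Ma obtain it as a second moment divided by a volume. They determine the two separately for each set, using three lemmas on volumes and four appendices. The budget set takes the most effort: it is sliced along a coordinate, the slices are split into two regimes, and two long expressions are integrated and added.

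\medskip\noindent
In this work, we find the quotient without finding either of its terms. A ball of smaller radius is a scaled copy of the ball, and a corner cut from a simplex parallel to a facet is a scaled copy of the simplex. These two observations determine all four strengths.

\subsection{Related Literature}
\subsubsection{Robustness and Regularization}
Worst-case perturbations of the data lead to penalized problems with an unsquared residual norm \citep{EL,XCM,BC}. The squared ridge objective arises from training with centered input noise \citep{Bishop}, and from distributionally robust optimization with a martingale constraint \citep{Li}. Our Lemma~\ref{symmetry} is the standard noise calculation, which is also the first step of \citet{BM}.

\subsubsection{Moments of Convex Bodies}
We know of no later proof of the theorem, but one can be assembled from existing results. For $\ell_p$ balls, \citet[proof of Lemma 6]{BGMN} compute the moments of a coordinate from a slicing argument, a beta integral and the gamma-function formula for the volume. For a cube cut by a half-space, which is one orthant of the budget set, \citet[Sections 2 and 4.1]{MM} integrate polynomials by inclusion--exclusion over corner simplices, a decomposition they trace to P\'olya. They then apply Dirichlet's formula for monomials over a simplex.

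\medskip\noindent
The latter is the closest work to ours. We keep its decomposition, and observe that the identity describing the corners already gives the moments. This removes the slicing, the beta and Dirichlet integrals, and all the volume formulas. The ingredients are classical. Lemma~\ref{scaling} is the usual computation of a radial distribution, and identity~\eqref{corner} underlies de Finetti's formula for uniform spacings \citep[see][Chapter I]{Feller}. \citet[Lemma 3]{BM} also remove corners, but only to compute the volume of the budget set.

\subsection{Contributions}
\begin{itemize}
\item We prove the equivalence and obtain all four strengths from a single scaling lemma. The proof relies on no cited result.
\item We correct the ellipsoidal and budget strengths, and give counterexamples to the printed values.
\item We cover every budget set, including those whose removed corners overlap, which the original computation does not reach.
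\end{itemize}

\subsection{Structure of the Paper}
Section 2 defines the uncertainty sets, and Section 3 the averaged problem. Section 4 proves three lemmas. Section 5 deduces the main theorem, and then treats the companion results on Schatten balls and polytopes. Section 6 checks the constants on small examples, and Section 7 concludes.

\section{Brief Overview of the Uncertainty Sets}
There are $n$ samples and $k$ features, and we write $N=nk$. For $\D\in\R^{n\times k}$, let $\|\D\|_{F_p}$ be the $\ell_p$ norm of its $N$ entries. Given $\rho,\Gamma>0$, we consider
\begin{align*}
\U_1&=\{\D:\|\D\|_{F_2}\le\rho\} &&\text{(ellipsoidal)},\\
\U_2&=\{\D:\|\D\|_{F_\infty}\le\rho\} &&\text{(box)},\\
\U_3&=\{\D:\|\D\|_{F_1}\le\rho\} &&\text{(diamond)},\\
\U_4&=\{\D:\|\D\|_{F_1}\le\rho,\ \|\D\|_{F_\infty}\le\Gamma\} &&\text{(budget)}.
\end{align*}
In $\U_4$, the letters $\rho$ and $\Gamma$ have the roles they play in the computations of \citet{BM}. The definition in that paper interchanges them. Since we treat all pairs $(\rho,\Gamma)$, both readings are covered.

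\section{Regression under Averaged Uncertainty}
\begin{definition}[Averaged loss]
Let $\bm X\in\R^{n\times k}$ and $\bm y\in\R^n$. Let $\U\subset\R^{n\times k}$ be compact with positive volume, and let $\D$ be uniformly distributed on $\U$. For $\bb\in\R^k$, put
\[
L_\U(\bb)=\E\|\bm y-(\bm X+\D)\bb\|_2^2
=\frac1{\operatorname{vol}(\U)}\int_\U\|\bm y-(\bm X+\D)\bb\|_2^2\,\mathrm{d}\D .
\]
\end{definition}

\noindent
Bertsimas and Ma state their theorem for the unnormalized integral and divide by $\operatorname{vol}(\U)$ during the proof. This factor does not affect the minimizers, but it is needed for the optimal values to agree.

\section{General Results on Symmetry and Scaling}
\subsection{Symmetry}
We first reduce the problem to one number.

\begin{lemma}[Symmetry]\label{symmetry}
Suppose that $\U$ is invariant under permuting columns and under changing the sign of any one column. Then, for all $\bb$,
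\begin{equation}\label{ridge}
L_\U(\bb)=\|\bm y-\bm X\bb\|_2^2+\lambda\|\bb\|_2^2,
\qquad\text{where}\quad k\lambda=\E\|\D\|_{F_2}^2 .
\end{equation}
\end{lemma}
\begin{proof}
For any $\U$, expanding the square gives
\begin{equation}\label{expand}
L_\U(\bb)=\|\bm y-\bm X\bb\|_2^2-2(\bm y-\bm X\bb)^\top\E[\D]\,\bb+\bb^\top\E[\D^\top\D]\,\bb .
\end{equation}
Changing the sign of a column preserves the law of $\D$, and negates that column and its inner products with the others. Hence $\E\D=\bm0$ and $\E[\D^\top\D]$ is diagonal. Its $k$ diagonal entries are equal by permutation invariance, and their sum is $\E\|\D\|_{F_2}^2$.
\end{proof}

\subsection{Scaled Copies}
\begin{lemma}[Scaling]\label{scaling}
Let $K\subset\R^d$ be compact with positive volume. Let $R:K\to[0,1]$ be such that $\{R\le s\}$ is a translate of $sK$ for every $0<s\le1$. Then, under the uniform law on $K$,
\[
\E R=\frac d{d+1},\qquad \E R^2=\frac d{d+2}.
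\]
\end{lemma}
\begin{proof}
We have $\PP(R\le s)=s^d$, so $\E R^m=d\int_0^1s^{m+d-1}\,\mathrm{d}s=d/(d+m)$.
\end{proof}

\noindent
We now apply this to the corners of the diamond. For $0\le j\le N$, put
\begin{equation}\label{rq}
r_j=\max\{\rho-j\Gamma,0\},\qquad
q_j=j\Gamma^2+\frac{2j\Gamma r_j}{N+1}+\frac{2Nr_j^2}{(N+1)(N+2)} .
\end{equation}

\begin{lemma}[Corners]\label{corners}
Let $\D$ be uniform on $\U_3$, with entries $x_1,\dots,x_N$. For a set $J$ of $j$ indices, let $C_J$ be the event that $|x_i|\ge\Gamma$ for all $i\in J$. Then $\PP(C_J)=(r_j/\rho)^N$. If $r_j>0$, then $\E\bigl[\|\D\|_{F_2}^2\bigm|C_J\bigr]=q_j$.
\end{lemma}
\begin{proof}
Let $\bm z$ be uniform on the simplex $T=\{\bm z\in\R^N:\bm z\ge\bm0,\ \sum_iz_i\le1\}$. For $\bm t\ge\bm0$ and $r=\rho-\sum_it_i$, the conditions $\bm a\ge\bm t$ and $\sum_ia_i\le\rho$ say that $\bm a-\bm t$ is nonnegative with sum at most $r$. Thus
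\begin{equation}\label{corner}
\{\bm a\in\rho T:\bm a\ge\bm t\}=\bm t+rT\qquad\text{if }r>0,
\end{equation}
and the left side has at most one point if $r\le0$.

Taking $\rho=1$ and $\bm t=(1-s)\bm e_i$ in \eqref{corner} shows that Lemma~\ref{scaling} applies to $R=1-z_i$ on $T$. Hence
\begin{equation}\label{moments}
\E z_i=\frac1{N+1},\qquad
\E z_i^2=1-\frac{2N}{N+1}+\frac N{N+2}=\frac2{(N+1)(N+2)} .
\end{equation}

Now let $t_i=\Gamma$ for $i\in J$ and $t_i=0$ otherwise. The diamond consists of $2^N$ reflections of $\rho T$, so $\bm a=(|x_1|,\dots,|x_N|)$ is uniform on $\rho T$. By \eqref{corner}, the event $C_J=\{\bm a\ge\bm t\}$ has probability $(r_j/\rho)^N$. If $r_j>0$, then conditionally on $C_J$ the vector $\bm a$ has the law of $\bm t+r_j\bm z$. Finally, by \eqref{moments},
\[
\E\|\bm t+r_j\bm z\|_2^2=j\Gamma^2+2j\Gamma r_j\,\E z_1+Nr_j^2\,\E z_1^2=q_j.\qedhere
\]
\end{proof}

\section{Linear Regression}
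\subsection{Equivalence with Ridge Regression}
The following is Theorem 6 of \citet{BM}, with the constants in (a) and (d) corrected.

\begin{theorem}[Averaged regression is ridge regression]\label{main}
Let $\bm X\in\R^{n\times k}$, $\bm y\in\R^n$, $N=nk$ and $\rho,\Gamma>0$. For each $\U\in\{\U_1,\U_2,\U_3,\U_4\}$,
\[
L_\U(\bb)=\|\bm y-\bm X\bb\|_2^2+\lambda\|\bb\|_2^2\qquad\text{for all }\bb\in\R^k .
\]
In particular, the two sides have the same minimum and the same minimizer. The strength $\lambda$ is as follows.
\begin{enumerate}[label=(\alph*)]
\item Ellipsoidal set: $\lambda=\dfrac{n\rho^2}{N+2}$.
\item Box set: $\lambda=\dfrac{n\rho^2}{3}$.
\item Diamond set: $\lambda=\dfrac{2n\rho^2}{(N+1)(N+2)}$.
\item Budget set: with $r_j,q_j$ as in \eqref{rq} and $w_j=(-1)^j\binom Njr_j^N$,
\begin{equation}\label{budget-all}
\lambda=\frac1k\cdot\frac{\sum_{j=0}^Nw_jq_j}{\sum_{j=0}^Nw_j}.
\end{equation}
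For $\rho/2\le\Gamma\le\rho$, this reads
\begin{equation}\label{budget}
\lambda=\frac{2n\rho^2}{(N+1)(N+2)}
-\frac{n(\rho-\Gamma)^N\bigl((N^2+3N-2)\Gamma^2+(4-2N)\rho\Gamma\bigr)}
{(N+1)(N+2)\bigl(\rho^N-N(\rho-\Gamma)^N\bigr)} .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
All four sets satisfy the hypothesis of Lemma~\ref{symmetry}, so it remains to find $k\lambda=\E\|\D\|_{F_2}^2$.

\smallskip\noindent
(a) Lemma~\ref{scaling} with $R=\|\D\|_{F_2}/\rho$ and $d=N$ gives $k\lambda=N\rho^2/(N+2)$.

\smallskip\noindent
(b) Each entry $x$ is uniform on $[-\rho,\rho]$. Lemma~\ref{scaling} with $R=|x|/\rho$ and $d=1$ gives $\E x^2=\rho^2/3$, so $k\lambda=N\rho^2/3$.

\smallskip\noindent
(c) Lemma~\ref{corners} with $J=\emptyset$ gives $k\lambda=q_0$.

\smallskip\noindent
(d) A uniform point of $\U_4$ is a uniform point of $\U_3$ conditioned on the event that no $C_{\{i\}}$ occurs. This event has positive probability, and its indicator is
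\[
I=\prod_{i=1}^N\bigl(1-\mathbf 1_{C_{\{i\}}}\bigr)=\sum_J(-1)^{|J|}\,\mathbf 1_{C_J}.
\]
By Lemma~\ref{corners}, under the uniform law on $\U_3$ we have $\E[I\,\|\D\|_{F_2}^2]=\rho^{-N}\sum_jw_jq_j$ and $\E I=\rho^{-N}\sum_jw_j$. Their quotient is $k\lambda$, which proves \eqref{budget-all}.

If $\rho/2\le\Gamma\le\rho$, then $r_1=\rho-\Gamma$ and $r_j=0$ for $j\ge2$, so
\[
k\lambda=q_0-\frac{N(\rho-\Gamma)^N}{\rho^N-N(\rho-\Gamma)^N}\,(q_1-q_0).
\]
This is \eqref{budget}, because
\[
q_1-q_0=\Gamma^2+\frac{2\Gamma(\rho-\Gamma)}{N+1}+\frac{2N(\Gamma^2-2\rho\Gamma)}{(N+1)(N+2)}
=\frac{(N^2+3N-2)\Gamma^2+(4-2N)\rho\Gamma}{(N+1)(N+2)}.\qedhere
\]
\end{proof}

\begin{remark}
Parts (b) and (c) agree with \citet{BM}. In (a) they print $\lambda=1/k$. In (d), where their proof assumes $\rho/\sqrt2\le\Gamma\le\rho$, they print \eqref{budget} with $n$ in place of $N$ and with $\rho^n-(\rho-\Gamma)^n$ as the last factor of the denominator. Section~\ref{checks} refutes these two values by direct calculation.
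\end{remark}

\subsection{Schatten Balls and Polytopes}
The proof of the main theorem is complete. We add corrected forms of its two companions, Theorems 7 and 8 of \citet{BM}.

\medskip\noindent
Let $\|\D\|_{\mathcal S_p}$ be the $\ell_p$ norm of the vector $\bm\mu(\D)$ of singular values. For $p<\infty$, let $M_p(h)$ be the integral of $h$ over $\R_+^n$ against $f_n(\bm x)e^{-\sum_ix_i^p}$, where $f_n(\bm x)=\prod_{i<j}|x_i^2-x_j^2|$. For real $t\ge0$, write $t!=\int_0^\infty u^te^{-u}\,\mathrm{d}u$. To express $\lambda$ through $M_p$, we use the change of variables to singular values \citep[Proposition 4.1.3]{AGZ}: there is $c_n>0$ such that, for every measurable $F\ge0$ invariant under permutations of its arguments,
\begin{equation}\label{svd}
\int_{\R^{n\times n}}F(\bm\mu(\D))\,\mathrm{d}\D=c_n\int_{\R_+^n}F(\bm x)f_n(\bm x)\,\mathrm{d}\bm x .
\end{equation}

\begin{corollary}[Schatten balls]
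Identity \eqref{ridge} holds for $\U=\{\D:\|\D\|_{\mathcal S_p}\le\rho\}$, for all $n,k$ and $1\le p\le\infty$. If $k=n$ and $p<\infty$, then
\[
\lambda=\rho^2\,\frac{(N/p)!}{((N+2)/p)!}\cdot\frac{M_p(x_1^2)}{M_p(1)} .
\]
\end{corollary}
\begin{proof}
Signed permutations of the columns preserve singular values, so Lemma~\ref{symmetry} applies. For the formula we follow \citet{KMP}; see also \citet[Lemma 2.1]{DFGZ}. Let $B$ be the unit ball and $m\in\{0,2\}$. By Fubini's theorem and scaling,
\[
\int\|\D\|_{F_2}^m\,e^{-\|\D\|_{\mathcal S_p}^p}\,\mathrm{d}\D
=\int_0^\infty e^{-u}\int_{u^{1/p}B}\|\D\|_{F_2}^m\,\mathrm{d}\D\,\mathrm{d}u
=\Bigl(\frac{N+m}p\Bigr)!\int_B\|\D\|_{F_2}^m\,\mathrm{d}\D .
\]
By \eqref{svd}, the left side is $c_nnM_p(x_1^2)$ for $m=2$ and $c_nM_p(1)$ for $m=0$. Dividing gives the mean of $\|\D\|_{F_2}^2$ over $B$, and $\lambda$ is $\rho^2/n$ times this mean.
\end{proof}

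\begin{remark}
The equivalence is exact in every dimension, whereas \citet{BM} state it for square matrices as $n\to\infty$. Their prefactor also needs correction. For $p=2$ and $\rho=1$, the corollary and Theorem~\ref{main}(a) give $\lambda=n/(n^2+2)$ and $M_2(x_1^2)/M_2(1)=n/2$. Their expression is then of order $n^{-1/2}$ rather than $n^{-1}$.
\end{remark}

\begin{corollary}[Polytopes]
Let $\U$ be a full-dimensional polytope, triangulated into simplices $\Lambda_\kappa$ with vertices $\bm S_{\kappa0},\dots,\bm S_{\kappa N}\in\R^{n\times k}$. Put $v_\kappa=\operatorname{vol}(\Lambda_\kappa)/\operatorname{vol}(\U)$ and $\bm S_\kappa=\sum_i\bm S_{\kappa i}$. Then $L_\U$ is given by \eqref{expand} with
\[
\E\D=\sum_\kappa\frac{v_\kappa\bm S_\kappa}{N+1},\qquad
\E[\D^\top\D]=\sum_\kappa v_\kappa\,
\frac{\bm S_\kappa^\top\bm S_\kappa+\sum_i\bm S_{\kappa i}^\top\bm S_{\kappa i}}{(N+1)(N+2)} .
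\]
Identity \eqref{ridge} holds for all $\bm X,\bm y,\bb$ if and only if $\E\D=\bm0$ and $\E[\D^\top\D]=\lambda\bm I$.
\end{corollary}
\begin{proof}
A uniform point of $\Lambda_\kappa$ is $\sum_{i=0}^Nz_i\bm S_{\kappa i}$, where $(z_1,\dots,z_N)$ is uniform on $T$ and $\sum_{i=0}^Nz_i=1$. Relabeling the vertices shows that $z_0,\dots,z_N$ are exchangeable. From $z_i\sum_jz_j=z_i$ and \eqref{moments}, we get $\E z_iz_j=1/((N+1)(N+2))$ for $i\ne j$. Expanding and averaging over $\kappa$ gives both formulas. The last claim follows by comparing \eqref{ridge} with \eqref{expand}, varying first $\bm y$ and then $\bb$.
\end{proof}

\section{Computational Checks}\label{checks}
\subsection{The Ellipsoidal Set}
For $n=k=1$, the set $\U_1$ is $[-\rho,\rho]$, so $\lambda=\rho^2/3$. This agrees with Theorem~\ref{main}(a). The printed value $1/k$ equals $1$ for every $\rho$.

\subsection{The Budget Set}
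Take $n=2$, $k=1$, $\rho=4$ and $\Gamma=3$, which lies in the range considered by \citet{BM}. The positive quadrant of $\U_4$ is $[0,3]^2$ with the triangle $(1,3),(3,3),(3,1)$ removed. It has area $7$, and the integral of $x_1^2$ over it is
\[
27-\int_1^3x^2(x-1)\,\mathrm{d}x=\frac{47}3 .
\]
Hence $\lambda=2\cdot\frac{47}{21}=\frac{94}{21}$. Formula \eqref{budget} gives $\frac{16}3-\frac67=\frac{94}{21}$, while the printed formula gives $\frac{16}3-\frac45=\frac{68}{15}$. The other reading of the parameters does not repair it: the set is then the diamond of radius $3$, with $\lambda=3$.

\medskip\noindent
For a case with overlapping corners, take $n=3$, $k=1$, $\rho=3$ and $\Gamma=1$, so that $\U_4=[-1,1]^3$. The nonzero weights are $(w_0,w_1,w_2)=(27,-24,3)$, and $(q_0,q_1,q_2)=(2.7,\,3.2,\,3.3)$. Formula \eqref{budget-all} gives $\lambda=6/6=1$, which is the value for this box.

\section{Conclusions}
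Column symmetry turns the averaged loss into a ridge objective, whose strength is the mean squared length of a column of the perturbation. For the ellipsoidal, box and diamond sets, this mean is determined by a variable with distribution function $s^d$. The budget set needs no further integration, because in each orthant the pieces removed from the diamond are smaller copies of the same simplex.

\begin{thebibliography}{99}

\bibitem[Anderson et~al.(2010)]{AGZ}
G.~W. Anderson, A.~Guionnet and O.~Zeitouni.
\emph{An Introduction to Random Matrices}. Cambridge University Press, 2010.

\bibitem[Barthe et~al.(2005)]{BGMN}
F.~Barthe, O.~Gu\'edon, S.~Mendelson and A.~Naor.
A probabilistic approach to the geometry of the $\ell_p^n$-ball.
\emph{Annals of Probability} 33 (2005), 480--513.

\bibitem[Bertsimas and Copenhaver(2018)]{BC}
D.~Bertsimas and M.~S. Copenhaver.
Characterization of the equivalence of robustification and regularization in linear and matrix regression.
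\emph{European Journal of Operational Research} 270 (2018), 931--942.

\bibitem[Bertsimas and Ma(2023)]{BM}
D.~Bertsimas and Y.~Ma.
Robust regression over averaged uncertainty. arXiv:2311.06960, 2023.
Numbering refers to the version that includes Schatten and polytopal sets.

\bibitem[Bishop(1995)]{Bishop}
C.~M. Bishop.
Training with noise is equivalent to Tikhonov regularization.
\emph{Neural Computation} 7 (1995), 108--116.

\bibitem[Dadoun et~al.(2021)]{DFGZ}
B.~Dadoun, M.~Fradelizi, O.~Gu\'edon and P.-A. Zitt.
Asymptotics of the inertia moments and the variance conjecture in Schatten balls.
arXiv:2111.07803, 2021.

\bibitem[El~Ghaoui and Lebret(1997)]{EL}
L.~El~Ghaoui and H.~Lebret.
Robust solutions to least-squares problems with uncertain data.
\emph{SIAM Journal on Matrix Analysis and Applications} 18 (1997), 1035--1064.

\bibitem[Feller(1971)]{Feller}
W.~Feller.
\emph{An Introduction to Probability Theory and Its Applications}, Vol.~II, 2nd ed. Wiley, 1971.

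\bibitem[K\"onig et~al.(1998)]{KMP}
H.~K\"onig, M.~Meyer and A.~Pajor.
The isotropy constants of the Schatten classes are bounded.
\emph{Mathematische Annalen} 312 (1998), 773--783.

\bibitem[Li et~al.(2022)]{Li}
J.~Li, S.~Lin, J.~Blanchet and V.~A. Nguyen.
Tikhonov regularization is optimal transport robust under martingale constraints.
\emph{Advances in Neural Information Processing Systems} 35, 2022.

\bibitem[Marichal and Mossinghoff(2008)]{MM}
J.-L. Marichal and M.~J. Mossinghoff.
Slices, slabs, and sections of the unit hypercube.
\emph{Online Journal of Analytic Combinatorics} 3 (2008). arXiv:math/0607715.

\bibitem[Xu et~al.(2008)]{XCM}
H.~Xu, C.~Caramanis and S.~Mannor.
Robust regression and Lasso. arXiv:0811.1790, 2008.

\end{thebibliography}
\end{document}
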